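# Finding Zeros of Every Sparse Vector: The Worst-Case Measurement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number $n^*$ of noiseless, non-adaptive linear measurements from which $\theta$ zeros of every $k$-sparse $x\in\mathbb C^p$ can be named with no false discovery. Let $L=\lfloor (p-\theta)/k\rfloor\ge1$. Reading coordinates costs $k+\theta-1$ measurements, and a generic matrix needs at most $k+\lceil k/L\rceil$. We prove converses, over all matrices and decoders, showing that the better of these two designs is essentially optimal. For all parameters, it attains the least excess $n^*-k$ up to a constant factor and rounding. The factor tends to one, uniformly in $\theta$, when $L$ and $k/L$ grow. For fixed $L$ and $\theta=p-Lk\ge p/2+2k$, we obtain $n^*=k+k/L-O(1)$. For group-sparse signals we give a polynomial-time Fourier algorithm, together with a converse that it matches asymptotically for many long groups at low occupancy. Consequently, at low occupancy, any fixed fraction below one of the channels in a band can be certified free at a sampling rate asymptotic to the Landau rate. Blind reconstruction of all signals requires twice that rate.

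**Keywords:** Zero-Detection, White-Space Detection, Compressed Sensing, List Decoding, Landau Rate.

## I. Introduction

Recovering every $k$-sparse vector in $\mathbb C^p$ takes $\min\{2k,p\}$ linear measurements [2]. The same factor of two appears in analog sampling. Stable reconstruction of all multiband signals with unknown band locations requires twice the Landau rate (the occupied bandwidth), or else the Nyquist rate [3]. The factor disappears if exceptional signals may be missed [4], but not if the guarantee must hold for every signal.

A radio searching for white space has a smaller task, since it only needs some channels that are surely free. Yoo, Xie, Harms, Bajwa and Calderbank [1] formulated this as zero detection and argued that it should be cheaper than recovery. They gave coherence-based guarantees for thresholding and left large $k$ open. Later work analyzed other particular detectors [5], [6]. Related questions have been studied for random designs in group testing [7] and for support supersets in one-bit sensing [8]. To our knowledge, the cost of worst-case zero detection with the best linear design has not been determined.

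In this paper we determine that cost to the accuracy described in the abstract. The answer has a sharp threshold. Suppose $\sqrt p\ll k\ll p$ and we take $k+s$ measurements, with $s\sim\lambda k^2/p$.

- If $\lambda<1$, the best design guarantees exactly $s+1$ zeros. Nothing improves on reading coordinates.
- If $\lambda>1$, the best design guarantees $(1-1/\lambda+o(1))p$ zeros.

The upper bounds come from list decoding, whose connection with sparse recovery is known [9], [10]. Generic codes attain the generalized Singleton bound [11], [12], so only $L$ candidate signals survive, and the complement of their supports consists of zeros. Our main contribution is the converse, which list-size bounds do not supply. Many candidates may share their zeros: reading coordinates leaves infinitely many candidates and still finds zeros. We must construct, for an arbitrary matrix, indistinguishable signals whose supports are jointly large.

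Sec. II gives the models and algorithms, and Sec. III states the guarantees. Sec. IV evaluates examples, and Sec. V concludes. The proofs are in Appendices A–C.

## II. Problem Formulation and Algorithms

### A. Measurement Models

*1) Non-group-structure model.* We observe $y=Ax$, where $A\in\mathbb C^{n\times p}$ has columns $a_1,\dots,a_p$ and $\|x\|_0\le k$. The indices left undecided by $y$ are
$$U(y)=\bigcup\{\operatorname{supp}x:\ Ax=y,\ \|x\|_0\le k\}.$$
An estimate $\hat{\mathcal E}$ of the zero-support is free of false discoveries for every consistent signal exactly when it avoids $U(y)$. We say that $A$ *finds $\theta$ zeros* if $|U(y)|\le p-\theta$ for all $y$. For $k\ge1$ and $1\le\theta\le p-k$, let $n^*=n^*(p,k,\theta)$ be the least number of rows of such a matrix.

*2) Group-structure model.* Here $p=qr$, the indices form $q$ groups of $r$ consecutive entries, and at most $k$ groups are non-zero. Supports, $U(y)$ and $\theta$ then refer to groups.

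### B. Zero detection algorithms

The first design reads $k+\theta-1$ coordinates. If fewer than $k$ of them are non-zero, it has seen $\theta$ zeros. Otherwise every index outside those $k$ is a zero.

The second design uses a generic matrix and computes $U(y)$ by exhaustive search.

With group structure, consecutive time samples allow an efficient method. Put $\omega=e^{2\pi i/p}$ and $\hat x_t=\sum_m x_m\omega^{mt}$. For an integer $L\ge1$, let $K=k(r+L-1)$ and $N=\lfloor K/L\rfloor$. We observe $y_t=\hat x_t$ for $0\le t<n=K+N$.

**Algorithm 1: Zero Detection by Annihilation and Peeling**

1. Find polynomials $P_0,\dots,P_N$ of degree less than $L$, not all zero, with $\sum_dP_d(\omega^{t+d})\,y_{t+d}=0$ for $0\le t<K$.
2. Compute the space $\mathcal X$ of all $x$ such that $Ax\in\mathbb Cy$ and $\sum_dP_d(\omega^{t+d})\,\hat x_{t+d}=0$ for every $t$.
3. Repeat $k$ times: scan the remaining groups, and remove a group if its coordinates, as functionals on $\mathcal X$, enlarge the span of those removed in this pass.
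4. Output the remaining groups as $\hat{\mathcal E}$.

Steps 1 and 2 are a syndrome form of the linear-algebraic decoder of Vadhan and Guruswami [13] for folded Reed–Solomon codes [14]. Step 3 avoids enumerating candidates. It uses the idea behind sparse connectivity certificates [15].

## III. Performance Guarantees

### A. Guarantees without Group Structure

**Theorem 1.** *Let $L=\lfloor(p-\theta)/k\rfloor$.*

1. *There is an absolute constant $c>0$ such that, for all parameters,*
$$k+\min\{\theta-1,\lfloor ck/L\rfloor\}\ \le\ n^*\ \le\ k+\min\{\theta-1,\lceil k/L\rceil\}.\tag{1}$$
2. *For every $\epsilon\in(0,1)$ there is $C$ such that (1) holds with $c=1-\epsilon$ whenever $C\le L\le k/C$.*
3. *If $p\le2k$, then $n^*=k+\theta-1$.*

When most indices are to be declared zero, the constant is sharp for bounded $L$ as well.

**Theorem 2.** *Let $L$ be as above and $\Delta=(L+1)k-(p-\theta)\in[1,k]$. If $\theta\ge p/2+2k$, then*
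$$k+\frac kL-\frac{4(L+1)^2k}{\Delta}\ \le\ n^*\ \le\ k+\Big\lceil\frac kL\Big\rceil .$$
*In particular, the error term equals $4(L+1)^2$ when $\theta=p-Lk$.*

*Remarks:* Part 2 of Theorem 1 gives the threshold described in Sec. I. Part 3 says that when half of the entries may be occupied, reading coordinates is exactly optimal. Theorem 2 shows that the cost is a staircase: leaving $1.9k$ indices undecided still requires $2k-O(1)$ measurements, while leaving $2k$ undecided requires only $\lceil3k/2\rceil$.

The lower bounds also hold in the presence of noise. The upper bounds tolerate noise, with a constant depending on $A$. Suppose $\|y-Ax\|_2\le\eta$, with $\eta$ known. Project $y$ onto the intersection of all spans of $k$ columns that pass within $\eta$ of it, and call the result $y'$. There are finitely many such families of spans, so $\|y-y'\|_2\le C_A\eta$. Hence $x$ is within $C'_A\eta$ of an exact $k$-sparse solution for $y'$. Decoding $y'$ gives $\|x_{\hat{\mathcal E}}\|_2\le C'_A\eta$. We claim no dimension-free bound on $C'_A$.

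### B. Guarantees with Group Structure

**Theorem 3.** *Let $L\ge1$ be an integer with $Lk<q$.*

1. *Almost every matrix with $n\ge(1+1/L)kr$ rows finds $q-Lk$ empty groups. No matrix with $n<kr$ rows finds even one.*
2. *If $n=\lfloor(1+1/L)k(r+L-1)\rfloor\le p$, Algorithm 1 finds $q-Lk$ empty groups in $O(p^3)$ exact arithmetic operations.*
3. *For every $\epsilon\in(0,1)$ there is $C=C(L,\epsilon)$ with the following property. If $k\ge C$ and $q\ge Ck$, then for every $r$, no matrix with $n\le(1+1/L-\epsilon)kr$ rows finds more than $q-(L+1-\epsilon)k$ empty groups.*

Now consider signals in $L^2(\mathbb R)$ whose spectrum occupies at most $k$ of $q$ equal channels of $[0,1]$. The Landau rate is $\rho=k/q$. A multi-coset sampler keeps the samples on a periodic subset of $\mathbb Z$. Let $D^*(\theta)$ be the infimum of the densities of such samplers from which $\theta$ free channels can always be named.

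**Corollary 1.** *For $1\le\theta\le q-k$ and $L=\lfloor(q-\theta)/k\rfloor$,*
$$\rho\le D^*(\theta)\le(1+1/L)\rho.$$
*For fixed $L$, the ratio $D^*(q-Lk)/\rho$ tends to $1+1/L$ as $k\to\infty$ and $\rho\to0$.*

## IV. Numerical Examples

The values in this section are evaluated from the upper bounds; they are not simulations. At the size $16\times256$ used in [1], recovery of all signals stops at $k=8$. Zero detection continues:

| $k$ | 8 | 10 | 12 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|
| zeros guaranteed | 248 | 236 | 220 | 158 | 31 | 1 |

With $q=32$, $r=8$ and $k=4$, recovery needs 64 measurements, while Algorithm 1 names 24 empty groups from 54 samples. At 5% occupancy, half of all channels can be certified at any density above 5.5% of the Nyquist rate, against 10% for reconstruction.

Two examples show that special matrices can behave very differently from generic ones.

First, let $k$ divide $p$. Put $x_m=\omega^{-m(k-1)}$ on one residue class modulo $p/k$, and zero elsewhere. The samples $\hat x_0,\dots,\hat x_{2k-2}$ do not depend on the class. Thus $2k-1$ consecutive samples find no zero, and group structure is essential to Algorithm 1.

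Second, for $k=1$, a single row consisting of $\lfloor p/2\rfloor$ ones followed by zeros finds $\lfloor p/2\rfloor$ zeros, whereas a generic row finds none. So the converse cannot be reduced to generic matrices, and the upper bound in (1) is not always exact.

## V. Conclusion

Worst-case zero detection is governed by two designs. Reading coordinates is exactly optimal when few zeros are wanted. Beyond that range, generic measurements are optimal to the accuracy of Theorems 1 and 2, and they save up to half the cost of recovery. For bounded $L$ and intermediate $\theta$, we have determined the excess $n^*-k$ only up to a constant factor. The sharp constant there, and a group converse at arbitrary occupancy, remain open.

## Appendix A: Proof of Theorem 1

The upper bound follows from Sec. II-B and from part 1 of Theorem 3 with $r=1$. We prove the lower bounds.

The *support* of a subspace is the union of the supports of its vectors. Some single vector attains it, because a complex vector space is not a finite union of proper subspaces. A *cyclic set* is the support of a vector in $\ker A$. Its *nullity* is the dimension of the space of kernel vectors supported in it. A *circuit* is a minimal non-empty cyclic set. A *coloop* is an index that lies in no circuit. Adding rows never hurts, so we may assume $A$ has full rank $n=k+s$.

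### 1) Removing coloops

**Lemma 1.** *Let $s\ge-1$, and let $A$ have $m$ coloops. If $m\ge s+1$, then $A$ finds at most $s+1$ zeros. Otherwise, deleting the coloops leaves a matrix of rank $k+s-m$ without coloops, and $A$ finds at most $m$ more zeros than that matrix.*

*Proof.* A column basis contains every coloop. If $m\ge s+1$, remove $s+1$ coloops from it, and let $y$ be the sum of the remaining $k-1$ columns. These columns span every non-basis column $a_e$, so $y=a_e+(y-a_e)$ shows $e\in U(y)$. Only the removed indices can lie outside $U(y)$. The second statement holds because a solution for a submatrix is also a solution for $A$. ∎

Taking $s=-1$ gives $n^*\ge k$.

If $p\le2k$ and there are no coloops, write a kernel vector of full support as $x-x'$, where $x$ and $x'$ are $k$-sparse with disjoint supports. Then $U(Ax)$ contains every index. By Lemma 1, any matrix with $p\le2k$ therefore finds at most $s+1$ zeros. This proves part 3.

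Parts 1 and 2 rest on the following statement.

**Proposition 1.** *Fix $0<\epsilon<1/6$ and $h=\lceil1/\epsilon\rceil$. Let $s\ge0$, $\sigma=s+h$ and $\ell=k/\sigma$. There is $\ell_0(\epsilon)$ such that, if $\ell\ge\ell_0$ and $p\le(1-6\epsilon)\ell k$, then no matrix of rank $k+s$ finds more than $s+1$ zeros.*

To apply it, let $t=\min\{\theta-1,\lfloor ck/L\rfloor\}$. We may assume $t\ge1$. Suppose that $k+t-1$ rows find $\theta$ zeros. Deleting $\theta-1-t$ columns leaves a matrix with at most $(L+2)k$ columns that finds $t+1$ zeros. This contradicts Proposition 1 with $s=t-1$, provided its hypotheses hold.

- For part 1, take $\epsilon=1/12$. Since $1\le t\le ck/L$, we have $\sigma\le(1+h)ck/L$. Both hypotheses hold for a small absolute $c$.
- For part 2, take $\epsilon<1/7$ and $c=1-7\epsilon$. Then $\sigma\le(1-7\epsilon+h/C)k/L$, and there are at most $(1+2/C)Lk$ columns. Both hypotheses hold for large $C$. Rescaling $\epsilon$ gives the claim.

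### 2) Covering indices by a subspace

A non-zero subspace $Y\subseteq\mathbb C^n$ *covers* $e$ if there is a non-zero functional $f$ on $Y$ such that $e\in U(y)$ whenever $f(y)\ne0$. It covers $e$ *permanently* if $e\in U(y)$ for all $y\in Y$; this property passes to subspaces. For a generic $y\in Y$, the set $U(y)$ contains every covered index.

We will shrink $Y$ repeatedly to cover new indices. Shrinking may lose indices covered earlier, and the next lemma controls that loss.

**Lemma 2.** *Let $V\subseteq\mathbb C^p$ be a subspace with $AV=Y$ and with support of size at most $k+u$. Put $W=V\cap\ker A$. Let $I$ be a set of at least $u$ indices whose coordinates are linearly independent on $V$. Choose a uniformly random $u$-subset $D\subseteq I$, and set*
$$V'=\{x\in V:x_D=0\},\qquad Y'=AV',\qquad\beta=u/|I|.$$
*Assume $u<\dim Y$. Then:*

*(a) $\dim Y'=\dim Y-u+\operatorname{rk}_W(D)$, where $\operatorname{rk}_W(D)$ is the rank of the coordinates in $D$ as functionals on $W$.*

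*(b) An index in the support of $V$ is covered by $Y'$ with probability at least $1-\beta$. It is surely covered if its coordinate lies outside the span of those in $I$.*

*(c) If every $t-1$ coordinates in $I$ are independent on $W$, then an index covered by $Y$ is lost with probability at most $\beta^t$.*

*Proof.* Part (a) is the rank–nullity formula.

A non-zero functional on $V$ vanishes on $V'$ only if it is a combination of coordinates in $D$. Its expansion in the coordinates of $I$, if one exists, is unique. If that expansion has at least $t$ terms, they all fall in $D$ with probability at most $\beta^t$.

Every vector of $V'$ is $k$-sparse. Suppose coordinate $e$ is non-zero on $V'$. Either it is non-zero on $V'\cap\ker A$, and $e$ is permanently covered, or it is a non-zero linear function of $Ax$. In both cases $Y'$ covers $e$. This proves (b).

For (c), let $f$ witness that $Y$ covers $e$. The functional $f\circ A$ is non-zero on $V$ and vanishes on $W$. Its expansion therefore has at least $t$ terms. ∎

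### 3) Proof of Proposition 1

The hypotheses survive decreasing $s$ and $p$, so by Lemma 1 we may assume there are no coloops. Implied constants depend only on $\epsilon$, and $\ell$ is large. Note that
$$k=\sigma\ell,\qquad p\le\sigma\ell^2,\qquad\sigma\le h(s+1).$$
The *cost* of an operation is the decrease in $\dim Y$. The costs computed below keep $\dim Y\ge2\epsilon k$ throughout.

If every circuit has size at most $k$, then $U(0)$ contains every index and we are done. Otherwise choose a larger circuit, and a column basis $B$ containing all but one of its elements. Each of the at most $s$ other elements of $B$ lies in a circuit with just one element outside $B$, since it is not a coloop. The union of these circuits is a cyclic set $Z_B\supseteq B$ with $|Z_B|\le n+s+1\le k+2\sigma$.

**Step 1: kernel vectors with many zeros in $B$.** Put $g=\lceil\sigma\ell^{1/10}\rceil$ and $M=\sigma\ell^{1/9}$. Consider the cyclic sets $Z$ with $|Z\setminus B|\le g$. The kernel supported in $B\cup Z$ has dimension at most $g$. Hence $Z$ is determined by $Z\setminus B$ and at most $g$ indices of $B\setminus Z$. The number of these sets is at most $(ep/g)^{2g}\le(e\ell^2)^{2g}$.

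Put each index of $B$ into a set $R$ independently with probability $\epsilon$. If $|B\setminus Z|\ge M$, the Chernoff bound gives $|R\setminus Z|\ge\epsilon M/2$, except with probability at most $e^{-\epsilon M/8}$. Since $g\log\ell=o(M)$, we can fix $R$ with $|R|\le2\epsilon k$ for which this holds for all such $Z$.

Start with $Y=\operatorname{span}\{a_b:b\in B\setminus R\}$. For each such $Z$,
$$|Z\cup(B\setminus R)|\le n+g-\epsilon M/2\le k.$$
Adding multiples of a kernel vector with support $Z$ shows that $Z$ is permanently covered. From now on, therefore:

$(\star)$ If $S$ consists of at most $g$ uncovered indices outside $B$, then every non-zero kernel vector supported in $B\cup S$ has fewer than $M$ zeros in $B$.

Indeed, the support of such a vector meets $S$, so it cannot be permanently covered.

**Step 2: cyclic sets of size close to $k$.** Choose a maximal family of disjoint cyclic sets with sizes in $[(1-\epsilon)k,k]$. The columns of each member $Z$ lie in a space $F$ spanned by $k-1$ independent columns. Replace $Y$ by $Y\cap F$, at cost at most $s+1\le\sigma$.

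For $e\in Z$, the space $F$ is also spanned by $k-1$ columns other than column $e$. So $y=a_e+(y-a_e)$ shows that $Z$ is permanently covered.

**Step 3: all but $O(k)$ indices.** Suppose more than $n+k$ indices are uncovered. At most $n$ of them are coloops of their submatrix, so they contain a cyclic set of size greater than $k$.

On the kernel of a cyclic set of nullity $j$, the coordinates form at least $j$ proportionality classes. Setting the smallest class to zero leaves a cyclic set of nullity $j-1$ that retains at least a fraction $1-1/j$ of the indices. Repeat this while $j>h$. The size cannot jump over the interval $[(1-\epsilon)k,k]$, and by maximality in Step 2 it cannot enter that interval. We reach an uncovered cyclic set $Z$ with $|Z|>k$ and nullity at most $h$.

Extend $Z$ to a spanning set $X$ with $|X|\le n+h=k+\sigma$. Let $V$ consist of the vectors supported in $X$ with $Ax\in Y$. Since $|X\setminus Z|\le\sigma$, there is a set $I\subseteq Z$ of at least $\dim Y-\sigma\ge\epsilon k$ independent coordinates.

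Apply Lemma 2 with $u=\sigma$ and $t=2$, so that $\beta=O(1/\ell)$. The expected net gain in covered indices is at least
$$k(1-\beta)-p\beta^2\ge(1-\epsilon)k.$$
Fix a $D$ attaining this gain, at cost at most $\sigma$. Repeat until at most $n+k$ indices are uncovered.

Steps 2 and 3 together involve at most $p/((1-\epsilon)k)$ operations. Their total cost is at most $(1-5\epsilon)k$. Together with Step 1, this leaves $\dim Y\ge3\epsilon k$. The remaining steps will cost $o(k)$.

**Step 4: the basis.** Split $B$ into $O(1)$ parts of size at most $\epsilon k$. For each part $P$ in turn, let $V$ consist of the vectors supported in $Z_B$ with $Ax\in Y$. Choose $I\subseteq Z_B$ of size at least $\epsilon k$ whose coordinates are independent modulo those in $P$.

Apply Lemma 2 with $u=2\sigma$ and $t=2$. All of $P$ is surely covered, and each previously covered index is lost with probability $O(\ell^{-2})$. By Markov's inequality, some $D$ loses $O(\sigma)$ indices in all and $O(\sigma/\ell)$ in $B$.

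This step costs $O(\sigma)$. Afterwards, $O(\sigma/\ell)$ indices in $B$ and $O(k)$ indices outside $B$ are uncovered.

**Step 5: the remaining indices.** While more than $1+s/2$ indices outside $B$ are uncovered, let $S$ consist of $g$ of them, or all of them if there are fewer. Put $j=|S|$. Then $j-1\ge(s+1)/2=\Omega(\sigma)$.

Let $V$ consist of the vectors supported in $B\cup S$ with $Ax\in Y$. Here $\dim W=j$, and the coordinates in $S$ are independent on $W$. Choose $I_0\subseteq B$ with $|I_0|=\dim Y$ so that the coordinates in $I_0\cup S$ form a basis of the dual of $V$.

Sort the coordinates in $I_0$ that are non-zero on $W$ into proportionality classes on $W$. Any $j-1$ classes vanish on a common non-zero vector of $W$. By $(\star)$, they have fewer than $M$ members, even counting the coordinates that vanish on $W$. The number of classes is therefore at least
$$(j-1)(|I_0|/M-1)=\Omega(k\ell^{-1/9}).$$

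Let $I$ contain one index from each class. Apply Lemma 2 with $u=s+j\le2g$ and $t=3$. Then $\beta=O(\ell^{1/10+1/9-1})=O(\ell^{-3/4})$, and all of $S$ is surely covered. Three expectations are small:

- The expected number of indices lost is at most $p\beta^3=O(\sigma\ell^{-1/4})$.
- The expected number lost in $B$ is at most $n\beta^3=O(\sigma\ell^{-5/4})$.
- The expected cost is $O(\sigma)$. To see this, draw $D$ one index at a time. By $(\star)$, each of the first $j$ draws fails to raise the rank on $W$ with probability at most $M/(|I|-u)=O(\ell^{-7/9})$. By Lemma 2(a), the expected cost is at most $s+O(g\ell^{-7/9})$.

By Markov's inequality, some $D$ meets all three bounds within a factor of four. Fix it and repeat.

A round with $j=g$ reduces the number of uncovered indices outside $B$ by at least $g/2$. A round with $j<g$ leaves $O(\sigma\ell^{-1/4})\le1+s/2$ of them, so it is the last. There are thus $O(k/g)=O(\ell^{9/10})$ rounds. Together they cost $o(k)$ and lose $o(\sigma)$ indices of $B$.

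At the end, at most $1+s/2+o(\sigma)<s+2$ indices are uncovered. A generic $y\in Y$ has $|U(y)|\ge p-s-1$. ∎

## Appendix B: Proof of Theorem 2

Put $J=L+1$. We construct $J$ indistinguishable signals with disjoint supports, each of size nearly $k$. The following lemma applies to both measurement models.

Let
$$\mathcal V=\{(x^1,\dots,x^J):Ax^1=\dots=Ax^J\}.$$
The support of a tuple is the set of pairs $(e,j)$ with $x^j_e\ne0$. Since $\mathcal V$ is a linear space, unions of supports are supports. Given index sets $T_1,\dots,T_J$, let $T=\bigcup_j T_j\times\{j\}$. Call a pair *reachable* if some tuple of $\mathcal V$ has support containing that pair and otherwise contained in $T$.

**Lemma 3.** *Let $b\ge1$ be an integer, and suppose $|T_j|\le k-\lfloor Jk/b\rfloor$ for all $j$. Let $R_1,\dots,R_J$ be disjoint sets of size $k$ that avoid every $T_i$. If every pair $(e,j)$ with $e\in R_j$ is reachable, then some $y$ satisfies*
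$$|U(y)|\ge Jk-Jb-\sum_{i<j}|T_i\cap T_j|.$$

*Proof.* Fix a witnessing support for each of these pairs. Select witnesses greedily as long as one of them adds at least $b$ new points of $T$. At most $\lfloor Jk/b\rfloor$ are selected. Any further witness adds at most $b$ points to their union.

Order each $R_j$. For $d\in\{0,\dots,k\}^J$, take the union of the selected witnesses and the witnesses of the first $d_j$ elements of each $R_j$. Let $w_j(d)$ count the points of this union with second entry $j$. These functions have three properties:

- They are non-decreasing in $d$.
- We have $w_j\le k$ when $d_j=0$, and $w_j\ge k$ when $d_j=k$.
- A unit step in $d$ raises $\sum_jw_j$ by at most $b$.

Extend each $w_j$ multilinearly over the unit cells. The Poincaré–Miranda theorem [16] states that a continuous map from a $J$-dimensional cube to $\mathbb R^J$ has a zero if its $j$th component is non-positive on the $j$th lower face and non-negative on the $j$th upper face. Hence all the $w_j$ equal $k$ at some point.

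Let $d$ be the lowest corner of a cell containing that point. Then $w_j(d)\le k\le w_j(d+\mathbf 1)$ for all $j$, so $\sum_jw_j(d)\ge Jk-Jb$. The corresponding tuple consists of $k$-sparse signals with equal measurements. Their supports can overlap only within the sets $T_i\cap T_j$. ∎

Suppose now that $A$ finds $\theta$ zeros with $n\le k+k/L-4J^2k/\Delta$. Since $n\ge k$, we have $\Delta\ge2J$. Put $b=\lceil\Delta/J\rceil-1$ and $g=\lfloor Jk/b\rfloor$. Then $Jb<\Delta$ and $g\le2J^2k/\Delta$. Using $J\le2L$, we obtain
$$L(n-k)+Jg\le k.\tag{2}$$
The hypothesis on $\theta$ gives $p\ge2Lk+4k\ge Jn+Jk$.

Choose $B_1,\dots,B_J$ successively, each a basis of the columns not yet chosen. Their spans are nested. The smallest span $Y$, of dimension $|B_J|$, contains the remaining columns, of which there are at least $Jk$.

If $|B_J|<k$, each remaining index lies in a circuit of size at most $k$. Then $|U(0)|\ge Jk>p-\theta$, a contradiction. So $|B_j|\ge k$ for every $j$.

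For $v\in B_j$ and $y\in Y$, let $f_v(y)$ be the coefficient of $a_v$ when $y$ is expanded in $B_j$. For each $j$, these functionals span the dual of $Y$. By (2),
$$\sum_j(|B_j|-k+g)\le L(n-k)+|B_J|-k+Jg\le\dim Y.$$
We can therefore choose $D_j\subseteq B_j$ of size $|B_j|-k+g$, one index at a time, so that all the chosen functionals are independent. Put $T_j=B_j\setminus D_j$, so that $|T_j|=k-g$.

Take any remaining index $e$ and any $j$. By independence, some $y\in Y$ satisfies $f_v(y)=f_v(a_e)$ for $v\in D_j$, and $f_v(y)=0$ for $v\in D_i$ with $i\ne j$. Then $y-a_e$ is spanned by the columns in $T_j$, and $y$ is spanned by the columns in each other $T_i$. So $(e,j)$ is reachable.

Choose the sets $R_j$ among the remaining indices. Lemma 3 gives $|U(y)|\ge Jk-Jb>p-\theta$ for some $y$, a contradiction. ∎

## Appendix C: Proof of Theorem 3 and Corollary 1

**Part 1.** Fix $L+1$ supports of $k$ groups each. The affinely independent tuples on these supports, taken up to a common scalar, form a complex manifold of dimension at most $(L+1)kr-1$. The matrices that give all members of such a tuple the same image form a space of dimension $n(p-L)$.

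If $nL\ge(L+1)kr$, these dimensions sum to less than $np$, so almost no matrix admits such a tuple. For every other matrix, all sparse solutions of $Ax=y$ lie in the affine span of at most $L$ of them. Hence $|U(y)|\le Lk$.

If $n<kr$, take a maximal set of groups whose columns are jointly independent. It has at most $k-1$ members. Each other group is active in a kernel vector supported on that group and this set. If $x$ is active exactly on the set, then $U(Ax)$ contains every group.

**Part 2.** Step 1 of the algorithm has $L(N+1)>K$ unknowns, so it has a non-zero solution. Write $P_d(z)=\sum_{j<L}h_{jd}z^j$. The sequence $t\mapsto\sum_dP_d(\omega^{t+d})\hat x_{t+d}$ is the Fourier transform of the vector
$$m\mapsto\sum_{j,d}h_{jd}\,\omega^{md}x_{m-j}.$$
If $x$ has at most $k$ active groups, this vector has at most $K$ non-zero entries. If also $Ax=y$, its first $K$ Fourier coefficients vanish. The vector is then zero by the Vandermonde determinant, so $x\in\mathcal X$.

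Let $d$ be the largest index with $P_d\ne0$. For $n\le v<p$, the recurrence in Step 2 determines $\hat x_v$ from earlier coefficients unless $P_d(\omega^v)=0$. That happens for at most $L-1$ values of $v$. The first $n$ coefficients contribute at most one further parameter, so $\dim\mathcal X\le L$.

Each pass of Step 3 thus removes at most $L$ groups, and their coordinates span those of all groups still present. A vector of $\mathcal X$ that is active on a surviving group is also active on a group from each pass. It has at least $k+1$ active groups, so it is not the signal. All steps are Gaussian eliminations, with total cost $O(p^3)$.

**Part 3.** Use the notation of Appendix B, with $\delta=\epsilon/4$. Put each pair $(e,j)$ into $T$ independently with probability $(1-\delta)k/q$. Reachability of a pair is an increasing event, and it is independent of whether that pair belongs to $T$.

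No non-zero tuple of $\mathcal V$ is supported on the unreachable points of $T$. Since $\mathcal V$ has codimension at most $Ln$, the number of these points is at most $Ln/r\le(1-2\delta)Jk$. Take expectations and use the symmetry in $j$. For each $j$, the expected number of reachable pairs $(e,j)$ is at least
$$q-\frac{1-2\delta}{1-\delta}\,q\ge\delta q.$$
That number is therefore at least $\delta q/2$ with probability at least $\delta/2$.

Increasing events under a product measure are positively correlated [17]. So this holds for all $j$ simultaneously with probability at least $(\delta/2)^J$.

By Chebyshev's inequality, some $|T_j|$ exceeds $(1-\delta/2)k$ with probability at most $4J/(\delta^2k)$. By Markov's inequality, $\sum_{i<j}|T_i\cap T_j|$ exceeds $\epsilon k/2$ with probability at most $2J^2k/(\epsilon q)$. For large $C$, some $T$ has the required reachability and avoids both events.

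For large $C$ we also have $\delta q/2\ge2Jk$, so the sets $R_j$ can be chosen greedily. Lemma 3 with $b=\lceil2J/\delta\rceil$ gives
$$|U(y)|\ge Jk-Jb-\epsilon k/2\ge(J-\epsilon)k.\qquad∎$$

**Proof of Corollary 1.** We may take the period of the sampler to be $p=qr$, with $n$ samples per period. For a signal with spectrum $F$, put $x_m(\xi)=F(\xi+m/p)$ for $0\le\xi<1/p$. The samples determine, and are determined by, $Ax(\xi)$ for almost every $\xi$. Here $A$ consists of the corresponding $n$ rows of the Fourier matrix [3].

Signals with constant $x(\xi)$ show that the sampler finds no more empty groups than $A$ does.

Conversely, choose finitely many signals consistent with given samples that together occupy every undecided channel. For each, form $\int x(\xi)\phi(\xi)\,d\xi$, using a common test function $\phi$. The resulting vectors have the same image $y$ under $A$. If $\phi$ avoids finitely many proper subspaces of $L^2$, each vector keeps all its active groups. The undecided channels then lie in $U(y)$.

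The sampler thus finds exactly as many empty groups as $A$. The lower bounds follow from parts 1 and 3 of Theorem 3. The upper bound follows from part 2 as $r\to\infty$, or from Nyquist sampling if $(1+1/L)\rho\ge1$. ∎
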